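# Comparison Theorems for LSQR on Discrete Ill-Posed Problems with Different Degrees of Ill-Posedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov subspaces of LSQR are believed to capture the dominant right singular subspaces better when the problem is more ill-posed. This belief rests on experiments and on comparisons of upper bounds. In this paper, we compare the quantities themselves, assuming exact arithmetic, simple singular values and nonzero Fourier coefficients of the right-hand side. Keep the right-hand side fixed, and map the squared singular values by a continuous, strictly increasing function $\phi$ with $\phi(0)=0$. We prove that no canonical angle increases, for all matrices, right-hand sides and steps, if and only if $\phi$ is convex. The same condition is necessary and sufficient for a Jensen inequality on every Ritz value. The corresponding inequality for the error of the rank $k$ approximation holds if and only if both $\phi$ and $1/\phi(1/s)$ are convex. In particular, for singular values $j^{-\alpha}$ or $\rho^{-j}$ and a fixed right-hand side, every angle is nonincreasing in $\alpha$ or $\rho$. For these two models with log-convex coefficients we also prove monotonicity in the step: in the infinite-dimensional limit, Ritz values that have lost their natural order never regain it.

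## 1. Introduction

Consider the discrete ill-posed problem
$$\min_{x\in\mathbb R^n}\|Ax-b\|,\qquad A\in\mathbb R^{m\times n},\quad m\ge n, \tag{1.1}$$
where $b=\hat b+e$ is the sum of exact data and noise. Let $(\sigma_j,u_j,v_j)$ be the singular triplets of $A$. We always assume that
$$\sigma_1>\cdots>\sigma_n>0,\qquad w_j:=|u_j^Tb|>0,\quad j=1,\ldots,n.$$
The usual model of the discrete Picard condition is $|u_j^T\hat b|=\sigma_j^{1+\beta}$ with $\beta>0$. White noise makes the $w_j$ level off near a constant $\eta$ after a transition point $k_0$ [4]. The model $\sigma_j=\rho^{-j}$, $\rho>1$, is called severely ill-posed. The model $\sigma_j=j^{-\alpha}$ is called moderately ill-posed for $\alpha>1$ and mildly ill-posed for $0<\alpha\le1$.

The truncated SVD (TSVD) method solves (1.1) on $\mathcal V_k=\mathrm{span}\{v_1,\ldots,v_k\}$. LSQR [12] uses the Krylov subspace $\mathcal V_k^s=\mathcal K_k(A^TA,A^Tb)$ instead. The resemblance between the two methods is measured by the canonical angles between these subspaces, by the Ritz values $\theta_i^{(k)}$, and by the error $\gamma_k$ of the rank $k$ approximation from Lanczos bidiagonalization. Following Jia [9], we say that the Ritz values are in *natural order* at step $k$ if $\theta_i^{(k)}>\sigma_{i+1}$ for all $i\le k$. The approximation is *near best* if $\gamma_k<(\sigma_k+\sigma_{k+1})/2$.

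Huang and Jia [6] bounded the largest angle. From the size of the bound for the three kinds of problems, they concluded that $\mathcal V_k^s$ captures $\mathcal V_k$ better for the more ill-posed kinds, and less well as $k$ grows. Jia [8, 9, 10] sharpened the bounds and gave sufficient conditions for natural order and near best approximation. These estimates treat one problem at a time, and a smaller upper bound does not imply a smaller angle. This leaves a basic question: *is there an ordering of problems by ill-posedness under which these quantities really are monotone?*

In this paper, we identify such an ordering. It compares the gaps between the squared singular values, rather than their ratios. Our results are as follows.

1. Suppose that the squared singular values of a second problem are an increasing convex function $\phi$ of those of (1.1), with $\phi(0)=0$. Suppose also that its coefficients decay at least as fast as the $w_j$. Then no angle is larger at any step, and every Ritz value obeys a Jensen inequality. A bound for $\gamma_k$ holds if $1/\phi(1/s)$ is also convex (Theorems 2.3 and 2.5).
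2. These conditions on $\phi$ are necessary if the inequalities are to hold for all problems. Without convexity, the tangent of the largest angle can increase by a factor exponential in $k$ (Theorem 2.6).
3. Under the same condition on the coefficients, we obtain explicit contraction factors for the tangents in the standard models. A severely ill-posed model beats a moderately or mildly ill-posed one at every step beyond an index that depends only on $\alpha$ and $\rho$ (Theorem 2.4).
4. For the standard models with log-convex $w_j$, the quantities deteriorate monotonically when $k$ and $n$ increase together. For $\gamma_k$ in the power model this requires $\alpha\ge1/2$ (Theorem 2.7).

The closest classical result is Markov's theorem on the zeros of orthogonal polynomials [14, §6.12]. It is the case $\phi(\lambda)=\lambda$ of our Ritz value inequality, in which only the weights change. Castillo and Rafaeli [2] and Dimitrov [3] treat one moving mass point, whereas here all the points move. Jensen inequalities for compressions of a matrix [1] keep the subspace fixed, whereas here the subspace changes with the matrix. The ordering itself is van Zwet's convex transform order [15], applied to spectra. Our proofs use the classical test polynomials of Lanczos theory [13]. Locating intermediate singular values through the zeros of extremal functions is an idea of Melkman and Micchelli [11].

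Section 2 contains the theorems and proofs, Section 3 gives examples, and Section 4 concludes the paper.

We write $\mathbb P_k$ for the real polynomials of degree at most $k$, and $\phi[x,z]=(\phi(x)-\phi(z))/(x-z)$ for a divided difference. The number of positive eigenvalues of a quadratic form or symmetric matrix $F$ is $n_+(F)$. All computation is in exact arithmetic.

## 2. The comparison of LSQR on two problems

Let $1\le k\le n-1$. Lanczos bidiagonalization gives $AQ_k=P_{k+1}B_k$, where the columns of $Q_k$ are an orthonormal basis of $\mathcal V_k^s$. The Ritz values $\theta_1^{(k)}>\cdots>\theta_k^{(k)}$ are the singular values of $B_k$, and
$$\gamma_k=\|A-P_{k+1}B_kQ_k^T\|=\|A(I-Q_kQ_k^T)\|.$$
Put $H=A^TA$, $\lambda_j=\sigma_j^2$ and $d_j=\sigma_jw_j$. The vectors of $\mathcal V_k^s$ are
$$x=p(H)A^Tb,\quad p\in\mathbb P_{k-1},\qquad\text{with}\quad |v_j^Tx|=d_j|p(\lambda_j)|. \tag{2.1}$$
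For $1\le r\le n-1$, let $\psi_i^{(k,r)}$, $1\le i\le\min\{k,r\}$, be the canonical angles between $\mathcal V_k^s$ and $\mathcal V_r$ in increasing order. They are less than $\pi/2$ because Vandermonde matrices with distinct nodes have full rank. The quantity $\|\Delta_k\|$ of [6] is $\tan\psi_k^{(k,k)}$.

Tildes refer to a second problem with the same $n$, and we set $g_j=\tilde d_j/d_j$. Throughout, $\phi$ is a continuous, strictly increasing function on $[0,\lambda_1]$ with $\phi(0)=0$ and $\phi(\lambda_j)=\tilde\lambda_j$. We use two conditions.

**(C)** The function $\phi$ is convex.

**(D)** The ratios $\tilde w_j/w_j$ are nonincreasing in $j$.

By linear interpolation, a convex $\phi$ exists exactly when the gap ratios
$$\frac{\tilde\lambda_j-\tilde\lambda_{j+1}}{\lambda_j-\lambda_{j+1}},\qquad j=1,\ldots,n,\quad \lambda_{n+1}=\tilde\lambda_{n+1}=0,$$
are nonincreasing. Under (C), $\phi[x,z]$ is nondecreasing in $x$. Taking $z=0$ shows that $\tilde\sigma_j/\sigma_j$ is nonincreasing, so (C) and (D) together make $g_j$ nonincreasing.

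Condition (D) holds when the two problems have the same coefficients, noise included. Under (C), it also holds for noise-free Picard models with the same $\beta$.

All three quantities will be expressed through forms
$$F(p)=\sum_{j=1}^nc_jp(\lambda_j)^2,\quad p\in\mathbb P_{k-1},\qquad c_1,\ldots,c_r>0>c_{r+1},\ldots,c_n. \tag{2.2}$$
We first diagonalize such a form by a Radau-type quadrature rule.

**Lemma 2.1.** *For all $c$ in (2.2) outside the zero set of a nonzero polynomial, there are nodes $\lambda_1\ge x_1>\cdots>x_k\ge\lambda_n$ and weights $\omega_l$ such that*
$$F(p)=\sum_{l=1}^k\omega_lp(x_l)^2,$$
*with $\omega_l>0$ for $l\le n_+(F)$ and $\omega_l\le0$ for $l>n_+(F)$. Moreover, $x_{l+1}\le\lambda_l$ for $l\le k-1$, and $x_l\le\lambda_l$ for $l\le\min\{r,k-1\}$.*

*Proof.* The case $k=1$ is trivial. Fix $y\in(\lambda_{r+1},\lambda_r)$. The masses $c_j(\lambda_j-y)$ at the points $\lambda_j$ are positive. Let $\xi_1>\cdots>\xi_{k-1}$ and $\mu_l>0$ be the nodes and weights of their Gauss rule, which is exact on $\mathbb P_{2k-3}$. By Cauchy interlacing, $\lambda_n\le\xi_l\le\lambda_l$.

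If $y$ is a Gauss node, the orthogonal polynomial of degree $k-1$ equals $(\lambda-y)q(\lambda)$. Then $q$ is a null vector of the form $\sum_jc_j(\lambda_j-y)^2q(\lambda_j)^2$ on $\mathbb P_{k-2}$. The determinant of this form is a polynomial in $c$. It is not identically zero, since it is positive when all $c_j>0$. We exclude its zeros.

For $f\in\mathbb P_{2k-2}$, write $f=f(y)+(\lambda-y)f_1$ and apply the Gauss rule to $f_1$. This gives
$$\sum_jc_jf(\lambda_j)=\omega f(y)+\sum_{l=1}^{k-1}\frac{\mu_l}{\xi_l-y}f(\xi_l),$$
with a real $\omega$ independent of $f$. Take $f=p^2$, and let $x_1>\cdots>x_k$ be the points $y,\xi_1,\ldots,\xi_{k-1}$ in decreasing order. The weights are positive above $y$ and negative below $y$, so the positive ones come first. Their number is $n_+(F)$, because the values $p(x_l)$ are coordinates on $\mathbb P_{k-1}$. Finally, $x_{l+1}\le\xi_l$ and $x_l\le\max\{\xi_l,y\}$ for $l\le k-1$. ∎

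The next lemma is our main tool. Call $(a,j,z_1,\ldots,z_{k-1})$ *admissible* if $a\le r<j$ and $z_l\in[\lambda_n,\lambda_l]\setminus\{\lambda_a,\lambda_j\}$ for every $l$.

**Lemma 2.2.** *Let $F$ be as in (2.2), and let $\tilde F(p)=\sum_jh_jc_jp(\tilde\lambda_j)^2$ on $\mathbb P_{k-1}$, where all $h_j>0$. Suppose that*
$$h_j\prod_{l=1}^{k-1}\phi[\lambda_j,z_l]^2\le h_a\prod_{l=1}^{k-1}\phi[\lambda_a,z_l]^2 \tag{2.3}$$
*for all admissible tuples. Then $n_+(\tilde F)\ge n_+(F)$. In particular, this holds if $\phi$ is convex and the $h_j$ are nonincreasing.*

*Proof.* If we decrease all $c_j$ slightly, $n_+(F)$ does not decrease and $n_+(\tilde F)$ does not increase. We may therefore assume that Lemma 2.1 applies to both forms.

Suppose that $N:=n_+(F)>n_+(\tilde F)$. Note that $1\le N\le\min\{k,r\}$. We take the upper zeros of a test polynomial from the second problem and the lower zeros from the first:
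$$z_l=\phi^{-1}(\tilde x_l)\quad(1\le l<N),\qquad z_l=x_{l+1}\quad(N\le l\le k-1).$$
Lemma 2.1 gives $z_l\in[\lambda_n,\lambda_l]$. Define
$$p(\lambda)=\prod_{l=1}^{k-1}(\lambda-z_l),\qquad \tilde p(\lambda)=\prod_{l=1}^{k-1}(\lambda-\phi(z_l)).$$
The polynomial $p$ vanishes at $x_{N+1},\ldots,x_k$ and cannot vanish at all $k$ nodes, so $F(p)>0$. The polynomial $\tilde p$ vanishes at $\tilde x_1,\ldots,\tilde x_{N-1}$, and $\tilde\omega_l\le0$ for $l\ge N$, so $\tilde F(\tilde p)\le0$.

On the other hand, $p(\lambda_j)=0$ if and only if $\tilde p(\tilde\lambda_j)=0$. For the other indices put $G_j=h_j\prod_l\phi[\lambda_j,z_l]^2$. Let $G>0$ be the smallest $G_a$ among these indices with $a\le r$; at least one such index exists since $F(p)>0$. By (2.3), $G_jc_j\ge Gc_j$ whenever $p(\lambda_j)\ne0$. Hence
$$\tilde F(\tilde p)=\sum_{p(\lambda_j)\ne0}G_jc_jp(\lambda_j)^2\ge G\,F(p)>0,$$
a contradiction. ∎

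We can now compare the angles.

**Theorem 2.3.** *Let $1\le k,r\le n-1$, and let $M>0$ satisfy*
$$\frac{g_j}{g_a}\prod_{l=1}^{k-1}\frac{\phi[\lambda_j,z_l]}{\phi[\lambda_a,z_l]}\le M \tag{2.4}$$
*for all admissible tuples. Then*
$$\tan\tilde\psi_i^{(k,r)}\le M\tan\psi_i^{(k,r)},\qquad i=1,\ldots,\min\{k,r\}. \tag{2.5}$$
*Under (C), one may take $M=\max_{j>r}g_j/\min_{j\le r}g_j$. Under (C) and (D), $\tilde\psi_i^{(k,r)}\le\psi_i^{(k,r)}$ for all $i,k,r$.*

*Proof.* For $\tau>0$, take $c_j=\tau^2d_j^2$ for $j\le r$ and $c_j=-d_j^2$ for $j>r$. By (2.1),
$$F(p)=(1+\tau^2)\sum_{j\le r}(v_j^Tx)^2-\|x\|^2 .$$
The eigenvalues of this form on $\mathcal V_k^s$ are the numbers $(1+\tau^2)\cos^2\psi_i^{(k,r)}-1$, together with $-1$ if $k>r$. Thus $n_+(F)$ counts the angles whose tangent is less than $\tau$.

Let $\tilde F$ be the corresponding form for the second problem, with $M\tau$ in place of $\tau$. Then $h_j=M^2g_j^2$ for $j\le r$ and $h_j=g_j^2$ for $j>r$, so (2.4) is (2.3). By Lemma 2.2, $\tan\psi_i^{(k,r)}<\tau$ implies $\tan\tilde\psi_i^{(k,r)}<M\tau$. This proves (2.5).

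Under (C), each quotient of divided differences in (2.4) is at most one. If (D) also holds, then $g_j\le g_a$. ∎

**Remark 2.1.** Only the $\lambda_j$ and $d_j$ enter the proof. For symmetric positive definite $A$, we may therefore compare the MR-II subspace $\mathcal K_k(A,Ab)$ of [7] with the LSQR subspace $\mathcal K_k(A^2,Ab)$, using $\phi(\lambda)=\lambda^2$ and $g_j=1$. At equal dimension, every angle to every dominant eigenspace is at least as small for LSQR.

To test sharpness we use a limiting right-hand side. By (2.1), $\mathcal V_k^s$ has the basis
$$v_l+\sum_{j>k}\pm\frac{d_j}{d_l}L_l(\lambda_j)v_j,\qquad l=1,\ldots,k,$$
where the $L_l$ are the Lagrange polynomials for $\lambda_1,\ldots,\lambda_k$. Fix $w_k$ and $w_{k+1}$. Let $w_l\to\infty$ for $l<k$ and $w_l\to0$ for $l>k+1$. Then
$$\mathcal V_k^s\to\mathrm{span}\{v_1,\ldots,v_{k-1},v_k\pm\delta v_{k+1}\},\qquad \delta=\frac{d_{k+1}}{d_k}\prod_{l<k}\frac{\lambda_l-\lambda_{k+1}}{\lambda_l-\lambda_k}. \tag{2.6}$$
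If the $g_j$ are held fixed, the second problem has the same kind of limit, with
$$\frac{\tilde\delta}{\delta}=\frac{g_{k+1}}{g_k}\prod_{l<k}\frac{\phi[\lambda_{k+1},\lambda_l]}{\phi[\lambda_k,\lambda_l]}. \tag{2.7}$$

**Theorem 2.4.** *Assume (D).*

*(a) Let $\tilde\sigma_j=\sigma_j^t$ with $t>1$, and $\phi(\lambda)=\lambda^t$. Then (2.5) holds for $r=k$, with $M<1$ equal to the right-hand side of (2.7). For given singular values and given $g_j$, no smaller constant is valid for the largest angle and all right-hand sides.*

*(b) Let $\sigma_j=j^{-\alpha}$ and $\tilde\sigma_j=\rho^{-j}$, with any $\alpha>0$ and $\rho>1$. There is an $r_1$, depending only on $\alpha$ and $\rho$, such that (2.5) holds for all $k$ and all $r\ge r_1$ with*
$$M=\rho^{-1}(1+1/r)^\alpha<1 .$$
*If $\ln\rho\ge\alpha+1/2$, then $r_1=1$.*

*Proof.* (a) The inequality $\sinh tu\ge t\sinh u$ for $u\ge0$ gives $\phi[x,z]^2\ge\phi'(x)\phi'(z)$. Hence
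$$\partial_x\partial_z\ln\phi[x,z]=\frac{\phi'(x)\phi'(z)}{(\phi(x)-\phi(z))^2}-\frac1{(x-z)^2}\le0 .$$
So $\phi[\lambda_{k+1},z]/\phi[\lambda_k,z]$ is nondecreasing in $z>0$. Together with convexity, this gives for every admissible tuple
$$\frac{\phi[\lambda_j,z_l]}{\phi[\lambda_a,z_l]}\le\frac{\phi[\lambda_{k+1},z_l]}{\phi[\lambda_k,z_l]}\le\frac{\phi[\lambda_{k+1},\lambda_l]}{\phi[\lambda_k,\lambda_l]}\le1 .$$
Also $g_j/g_a\le g_{k+1}/g_k<1$. This proves (2.4), and the limit (2.6) shows that the constant is best possible.

(b) Define $\phi(u^{-2\alpha})=\rho^{-2u}$ for $u\ge1$. Then $\phi'(u^{-2\alpha})$ is a positive constant times $\chi(u)=u^{2\alpha+1}\rho^{-2u}$. The function $\chi$ increases up to $u_0=(\alpha+1/2)/\ln\rho$ and then decreases to zero. Let $J$ be the least integer with $J\ge\max\{1,u_0\}$ and $\chi(J)\le\chi(1)$. Put $\lambda_*=J^{-2\alpha}$ and $C=\max_{u\ge1}\chi(u)/\chi(J)$.

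Then $\phi'$ is increasing on $(0,\lambda_*]$, and $\phi'\ge\phi'(\lambda_*)$ on $[\lambda_*,1]$. We can thus write $\phi=\phi_0+\phi_1$, where $\phi_0$ is convex, and $\phi_1$ is nondecreasing and vanishes on $[0,\lambda_*]$.

Let $x<x'$ and $x\le\lambda_*$. If $x'\le\lambda_*$ or $z\le\lambda_*$, then $\phi_i[x,z]\le\phi_i[x',z]$ for $i=0,1$, and hence $\phi[x,z]\le\phi[x',z]$. In the remaining case,
$$\phi[x,z]\le C\phi'(\lambda_*)\le C\phi[x',z].$$
In an admissible tuple, at most $J-1$ of the $z_l$ exceed $\lambda_*$. So for $r\ge J$ the product in (2.4) is at most $1$ if $a\ge J$, and at most $C^{J-1}$ if $a<J$.

The numbers $\nu_j=\tilde\sigma_j/\sigma_j=(\chi(j)/j)^{1/2}$ decrease strictly to zero for $j\ge J$, and $\nu_a\ge\nu_J$ for $a<J$. Let $r_1$ be the least integer $r\ge J$ with $C^{J-1}\nu_r\le\nu_J$. For $r\ge r_1$, (D) gives $g_j/g_a\le\nu_{r+1}/\nu_a$. In both cases, therefore, (2.4) holds with $M=\nu_{r+1}/\nu_r$. If $u_0\le1$, then $J=r_1=1$. ∎

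We turn to the Ritz values and the rank $k$ approximation. Put $\phi^\sharp(s)=1/\phi(1/s)$ for $s\ge1/\lambda_1$.

**Theorem 2.5.** *Assume (C). If the $g_j$ are nonincreasing, in particular under (D), then*
$$(\tilde\theta_i^{(k)})^2\ge\phi\big((\theta_i^{(k)})^2\big),\qquad i=1,\ldots,k. \tag{2.8}$$
*If (D) holds and $\phi^\sharp$ is convex, then*
$$\tilde\gamma_k^2\le\phi(\gamma_k^2). \tag{2.9}$$

*Proof.* Let $y\in(\lambda_n,\lambda_1)$ differ from all $\lambda_j$, and let $r$ be the number of $\lambda_j$ above $y$.

First take $c_j=d_j^2(\lambda_j-y)$. Then $F(p)=x^T(H-yI)x$, so $n_+(F)$ counts the squared Ritz values above $y$. The corresponding form for the second problem, with threshold $\phi(y)$, has $h_j=g_j^2\phi[\lambda_j,y]$. These numbers are nonincreasing. By Lemma 2.2, $(\theta_i^{(k)})^2>y$ implies $(\tilde\theta_i^{(k)})^2>\phi(y)$. Letting $y$ increase to $(\theta_i^{(k)})^2$ proves (2.8); the case $\theta_i^{(k)}=\sigma_n$ is trivial.

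Next let $(Q_k,Q_\perp)$ be orthogonal, so that $\gamma_k^2$ is the largest eigenvalue of $Q_\perp^THQ_\perp$. Excluding finitely many $y$, we may assume that $W=Q_\perp^T(H-yI)Q_\perp$ and $\tilde W=\tilde Q_\perp^T(\tilde H-\phi(y)I)\tilde Q_\perp$ are nonsingular. In the basis $(Q_k,Q_\perp)$, the Schur complement of $W$ in $H-yI$ is the inverse of $Q_k^T(H-yI)^{-1}Q_k$. Inertia is additive over a nonsingular block and its Schur complement [5], so
$$r=n_+(W)+n_+(F),\qquad\text{where now } c_j=\frac{d_j^2}{\lambda_j-y}.$$
Likewise $r=n_+(\tilde W)+n_+(\tilde F)$, with
$$h_j=\frac{g_j^2}{\phi[\lambda_j,y]}=\Big(\frac{\tilde w_j}{w_j}\Big)^2\frac{y}{\phi(y)\,\phi^\sharp[1/\lambda_j,1/y]}.$$
These numbers are nonincreasing by (D) and the convexity of $\phi^\sharp$. Lemma 2.2 gives $n_+(\tilde W)\le n_+(W)$. Thus $y>\gamma_k^2$ implies $\tilde\gamma_k^2\le\phi(y)$. Letting $y$ decrease to $\gamma_k^2$ proves (2.9); the case $\gamma_k=\sigma_1$ is trivial. ∎

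**Remark 2.2.** For $k=1$ and $g_j=1$, (2.8) is Jensen's inequality. For general $k$ it extends that inequality from the mean of a discrete measure to each of its Gauss nodes.

**Remark 2.3.** Assume (C) and (D). By (2.8), a Ritz value below $\sigma_{k_0+1}$ appears in the first problem no later than one below $\tilde\sigma_{k_0+1}$ appears in the second. The LSQR filter factors $f_j=1-\prod_i(1-\lambda_j/(\theta_i^{(k)})^2)$ are also ordered. If $\sigma_j\le\theta_k^{(k)}$, then
$$\frac{\tilde\lambda_j}{(\tilde\theta_i^{(k)})^2}\le\frac{\phi(\lambda_j)}{\phi((\theta_i^{(k)})^2)}\le\frac{\lambda_j}{(\theta_i^{(k)})^2}\le1 ,$$
so $0<\tilde f_j\le f_j$. These components are damped at least as strongly in the second problem.

We next show that the conditions on $\phi$ cannot be weakened.

**Theorem 2.6.** *Let $\phi$ be continuous and strictly increasing on $[0,L]$, with $\phi(0)=0$. To each problem with $\lambda_1\le L$, associate the problem with the same singular vectors, the same $b$, and $\tilde\lambda_j=\phi(\lambda_j)$. Require each inequality below to hold for all such problems, of all sizes, and at all steps.*

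*(a) The inequality $\tilde\psi_k^{(k,k)}\le\psi_k^{(k,k)}$ holds if and only if $\phi$ is convex.*

*(b) Inequality (2.8) holds if and only if $\phi$ is convex.*

*(c) Inequality (2.9) holds if and only if both $\phi$ and $\phi^\sharp$ are convex.*

*If $\phi$ is not convex, there are $c>0$ and $q>1$ such that, for every $k$, some problem has $\|\tilde\Delta_k\|\ge cq^k\|\Delta_k\|$.*

*Proof.* Sufficiency has been proved. Suppose that $\phi$ is not convex. Then $\phi[y,z]>\phi[x,z]$ for some $0<y<x<z\le L$. By continuity, there are $q>1$ and an interval $I\subset(x,L]$ of positive length such that $\phi[y,z]\ge q\,\phi[x,z]$ for all $z\in I$.

Take $n=k+1$, distinct $\lambda_1,\ldots,\lambda_{k-1}\in I$, $\lambda_k=x$ and $\lambda_{k+1}=y$. Choose $w_{k+1}/w_k$ so that $\delta=1$ in (2.6). By (2.7),
$$\tilde\delta\ge\Big(\frac{x\phi(y)}{y\phi(x)}\Big)^{1/2}q^{k-1}.$$
In the limit (2.6), the first problem has $\|\Delta_k\|\to1$, and both $(\theta_k^{(k)})^2$ and $\gamma_k^2$ tend to $(x+y)/2$. For the second problem,
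$$\|\tilde\Delta_k\|\to\tilde\delta,\qquad(\tilde\theta_k^{(k)})^2\to\frac{\phi(x)+\tilde\delta^2\phi(y)}{1+\tilde\delta^2},\qquad\tilde\gamma_k^2\to\frac{\tilde\delta^2\phi(x)+\phi(y)}{1+\tilde\delta^2}.$$
Since $\phi(y)<\phi((x+y)/2)<\phi(x)$, all three inequalities fail for large $k$ and sufficiently large $w_1,\ldots,w_{k-1}$. The last assertion of the theorem follows too.

Finally, for $n=2$ and $k=1$, a direct calculation gives
$$\frac1{\gamma_1^2}=\frac{w_2^2/\lambda_1+w_1^2/\lambda_2}{w_1^2+w_2^2}. \tag{2.10}$$
In this case, (2.9) for all $\lambda_1,\lambda_2,w_1,w_2$ is the definition of the convexity of $\phi^\sharp$. ∎

Our last theorem compares consecutive steps. The idea is that removing the first singular value of a standard model leaves a less ill-posed problem. Let $s(u)=u^{-\alpha}$ or $s(u)=\rho^{-u}$, and define the increasing function $T$ by $T(s(u))=s(u+1)$ for $u\ge1$.

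**Theorem 2.7.** *Let $\sigma_j=s(j)$, and let $w_1,w_2,\ldots$ be positive and log-convex, that is, let $w_{j+1}/w_j$ be nondecreasing. Unbarred quantities refer to the problem formed from the first $n$ terms, and barred ones to the problem formed from the first $\bar n\ge n+1$ terms. Then, for $1\le i\le k\le n-1$,*
$$\bar\psi_{i+1}^{(k+1,k+1)}\ge\psi_i^{(k,k)},\qquad\bar\theta_{i+1}^{(k+1)}\le T(\theta_i^{(k)}),\qquad\bar\gamma_{k+1}\ge T(\gamma_k). \tag{2.11}$$
*In the last inequality we assume $\alpha\ge1/2$ if $s(u)=u^{-\alpha}$. If $\sum_jd_j^2<\infty$, then (2.11) also holds for $n=\bar n=\infty$, that is, for $A=\mathrm{diag}(\sigma_j)$ on $\ell^2$ with starting vector $(d_j)$.*

*Proof.* First let $\bar n=n+1$, and put $\mathcal L=\bar{\mathcal V}_{k+1}^s\cap v_1^\perp$. This space consists of the vectors given by $p\in\mathbb P_k$ with $p(\lambda_1)=0$. It is therefore the $k$-dimensional Krylov subspace of the deflated problem with singular values $\sigma_2,\ldots,\sigma_{n+1}$ and coefficients $(\lambda_1-\lambda_j)w_j$. We mark the quantities of that problem by $\circ$.

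Cauchy interlacing for $\mathcal L\subset\bar{\mathcal V}_{k+1}^s$, applied to the forms $\sum_{j\le k+1}(v_j^Tx)^2$ and $x^T\bar Hx$, gives
$$\bar\psi_{i+1}^{(k+1,k+1)}\ge\psi_i^\circ,\qquad\bar\theta_{i+1}^{(k+1)}\le\theta_i^\circ .$$
Now let $z\ne0$ be orthogonal to $\mathcal L$ and $v_1$. The space $\bar{\mathcal V}_{k+1}^s$ is spanned by $\mathcal L$ and the starting vector, whose $v_1$ component is nonzero. Hence $z+\zeta v_1\perp\bar{\mathcal V}_{k+1}^s$ for some scalar $\zeta$. Adding $\zeta v_1$ cannot decrease the Rayleigh quotient of $z$, so $\bar\gamma_{k+1}\ge\gamma_k^\circ$.

We compare the deflated problem, taken as the first, with the problem of order $n$, taken as the second. Condition (D) holds because $w_j/((\lambda_1-\lambda_{j+1})w_{j+1})$ is nonincreasing. The spectral map is $\phi(s(u+1)^2)=s(u)^2$, which is linear for $s(u)=\rho^{-u}$. For $s(u)=u^{-\alpha}$, the derivatives of $\phi$ and $\phi^\sharp$ at the corresponding points are
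$$\Big(\frac{u+1}{u}\Big)^{2\alpha+1}\qquad\text{and}\qquad\Big(\frac{u}{u+1}\Big)^{2\alpha-1}.$$
So $\phi$ is convex, and $\phi^\sharp$ is convex when $\alpha\ge1/2$. Theorems 2.3 and 2.5 give
$$\psi_i^\circ\ge\psi_i^{(k,k)},\qquad\theta_i^\circ\le T(\theta_i^{(k)}),\qquad\gamma_k^\circ\ge T(\gamma_k).$$
This proves (2.11) for $\bar n=n+1$.

If $\bar n>n+1$, multiply the $w_j$ with $j>n+1$ by $\epsilon\in(0,1)$. By Theorems 2.3 and 2.5 with $\phi(\lambda)=\lambda$, this does not increase the angles or $\bar\gamma_{k+1}$, and does not decrease the Ritz values. As $\epsilon\to0$, these quantities tend to those of order $n+1$. For $\bar\gamma_{k+1}$, note that its value at order $n+1$ is at least $\sigma_{k+2}>\sigma_{n+2}$.

Finally, let $n\to\infty$. The truncated operators and their Krylov vectors converge in norm, and the limiting vectors are linearly independent. Hence all quantities in (2.11) converge. ∎

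**Corollary 2.8.** *Consider the two properties of natural order and near best approximation.*

*(a) If $\tilde\sigma_j=\sigma_j^t$ with $t\ge1$ and (D) holds, each property at step $k$ passes from the first problem to the second.*

*(b) In the infinite-dimensional case of Theorem 2.7, a property that fails at one step fails at all later steps. For near best approximation in the power model, we assume $\alpha\ge1/2$.*

*Proof.* (a) Here $\phi(\lambda)=\phi^\sharp(\lambda)=\lambda^t$. Thus $\tilde\theta_i^{(k)}\ge(\theta_i^{(k)})^t$ and $\tilde\gamma_k\le\gamma_k^t$. Moreover, $((\sigma_k+\sigma_{k+1})/2)^t\le(\tilde\sigma_k+\tilde\sigma_{k+1})/2$.

(b) If $\theta_i^{(k)}\le\sigma_{i+1}$, then $\theta_{i+1}^{(k+1)}\le T(\sigma_{i+1})=\sigma_{i+2}$. The function $T$ is concave: it is linear in the exponential model, and $T'(u^{-\alpha})=(u/(u+1))^{\alpha+1}$ in the power model. So $\gamma_k\ge(\sigma_k+\sigma_{k+1})/2$ implies $\gamma_{k+1}\ge T(\gamma_k)\ge(\sigma_{k+1}+\sigma_{k+2})/2$. ∎

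**Remark 2.4.** The idealized noisy model $w_j=\max\{\sigma_j^{1+\beta},\eta\}$ is log-convex for both choices of $s$. It satisfies (D) for $\tilde\sigma_j=\sigma_j^t$ and $\tilde\eta=\eta^t$, a choice that keeps the transition point fixed. Thus, for a fixed $\beta$ and transition point, the set of $(\alpha,k)$ at which either property holds is closed under increasing $\alpha$, for every finite $n$. In the infinite-dimensional case with $\alpha>1/2$, it is closed under decreasing $k$.

## 3. Examples

The following examples are worked by hand. They show the role of the assumptions and how the theorems can be used.

### 3.1. The role of the assumptions

**Example 1.** Faster decay does not suffice. For $n=3$ and $w=(1,1,1)$,
$$\|\Delta_2\|^2=\frac{\lambda_3}{\lambda_1}\Big(\frac{\lambda_2-\lambda_3}{\lambda_1-\lambda_2}\Big)^2+\frac{\lambda_3}{\lambda_2}\Big(\frac{\lambda_1-\lambda_3}{\lambda_1-\lambda_2}\Big)^2 .$$
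This equals $494/105\approx4.7$ for $\lambda=(21,20,19)$, and $197/9\approx21.9$ for $\tilde\lambda=(10,9,5)$. Both decay ratios $\sigma_{j+1}/\sigma_j$ are smaller in the second problem, yet its largest angle is larger.

**Example 2.** Some condition on the data is needed. Let $\sigma=(1/2,1/4)$ and $\tilde\sigma_j=\sigma_j^2$. Use the model of Remark 2.4 with $\beta=1$, but with the same $\eta=1/16$ for both problems. Then (D) fails, and the tangent $d_2/d_1$ increases from $1/8$ to $1/4$. The bound of Theorem 2.3 with $M=g_2/g_1=2$ is attained.

**Example 3.** The ratio $\gamma_k/\sigma_{k+1}$ need not improve. By (2.10), $\gamma_1^2/\sigma_2^2=2/(1+\lambda_2/\lambda_1)$ for $n=2$ and $w=(1,1)$. This increases when $\sigma_j$ is replaced by $\sigma_j^t$, $t>1$. By (2.9), it is $\gamma_k^{1/t}$ that is nonincreasing in $t$.

### 3.2. Mildly ill-posed problems

**Example 4.** One calculation can settle a whole class of problems. Take $\tilde\sigma_j=1/j$, $\tilde w_j=j^{-2}$, $k=5$ and $p(\lambda)=\prod_{l=1}^4(1-l^2\lambda)$. In the sum
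$$\sum_{j=1}^n(\tilde\lambda_j-\tilde\lambda_6)\,\tilde d_j^2\,p(\tilde\lambda_j)^2 ,$$
only the term $j=5$ is positive. The terms $j=5,7,8$ are
$$\frac{11}{900}\Big(\frac{72576}{5^{11}}\Big)^2<2.71\cdot10^{-8},$$
$$-\frac{13}{1764}\Big(\frac{2851200}{7^{11}}\Big)^2<-1.53\cdot10^{-8},\qquad-\frac{7}{576}\Big(\frac{9979200}{8^{11}}\Big)^2<-1.63\cdot10^{-8}.$$
So the sum is negative, and $\tilde\theta_5^{(5)}<\tilde\sigma_6$ for $n\ge8$. Theorem 2.7 extends this to $\tilde\theta_k^{(k)}<\tilde\sigma_{k+1}$ for $5\le k\le n-3$.

Now apply (2.8) with $\phi(\lambda)=\lambda^{1/\alpha}$. For $\sigma_j=j^{-\alpha}$ with any $0<\alpha\le1$, and any data with $j^2w_j$ nondecreasing, natural order fails at every step $5\le k\le n-3$. This covers the model of Remark 2.4 for all $\beta\le1$ and all $\eta\ge0$.

### 3.3. Gaussian white noise

**Example 5.** Let the $u_j^T\hat b$ be independent $N(0,\sigma_j^{2+2\beta})$ variables, and let $e$ be independent white noise of variance $\eta^2>0$. Let the second problem have $\tilde\sigma_j=\sigma_j^t$ with $t>1$, the same $\beta$, and $\tilde\eta=\eta^t$.

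Realize both sets of coefficients with the same standard normal variables $\zeta_j$, so that $w_j=(\sigma_j^{2+2\beta}+\eta^2)^{1/2}|\zeta_j|$. Up to a constant factor, $g_j^2$ is the value at $S=\sigma_j^{2+2\beta}/\eta^2$ of
$$S^{(t-1)/(1+\beta)}\,\frac{1+S^t}{1+S}.$$
The derivative of the logarithm of this function with respect to $\ln S$ is
$$\int_1^t\Big(\frac1{1+\beta}+\frac{Y(1+Y+\ln Y)}{(1+Y)^2}\Big)\,d\tau,\qquad Y=S^\tau .$$
Since $Y(1+\ln Y)\ge-\exp(-2)>-1/7$, the integrand is positive for $\beta\le6$. The $g_j$ are then nonincreasing. By Theorem 2.3, every angle of the second problem is stochastically no larger than the corresponding angle of the first, at every step.

## 4. Conclusions

For a fixed right-hand side, the assertion that LSQR captures the dominant singular subspaces better on more ill-posed problems is true when ill-posedness is ordered by convex maps of the squared singular values. No larger class of continuous increasing maps has this property for all problems. The same ordering governs the Ritz values and, with one more convexity condition, the rank $k$ approximations. For the standard models with log-convex coefficients, it also gives monotonicity in the step.

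Our results have two limits. First, convexity is necessary for a map that is applied to all problems, but it need not be necessary for one given pair of spectra. Second, the theorems compare subspaces, Ritz values and approximations of $A$. They do not order the errors of the regularized solutions, and so they do not decide when LSQR is as accurate as the TSVD method.
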